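# Sampled-data Systems with Polyhedrally Contractive Reduced Models: A Sampling Threshold Independent of Contraction Rate and Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a continuous-time (CT) plant driven, through a sampler of period $T$ and a zero-order hold, by $n$ iterations of a contractive discrete-time (DT) map. For Lipschitz data and a contractive reduced model, Chen, Bullo, and Dall'Anese proved global exponential stability below an explicit threshold on $T$. Their threshold vanishes as the reduced model contracts more slowly or as the plant becomes stiffer.

We remove both dependencies when the reduced model contracts in a polyhedral norm with $m$ pairs of facets. Stability then holds for $T<(1-q^n)/(4(m+1)\gamma)$, where $q$ is the contraction factor of the DT map and $\gamma$ is the interconnection gain. The plant need not be Lipschitz in its state. For the $\ell_\infty$ norm in dimension at least two, no threshold free of these two dependencies can be more than 24 times larger. For Lipschitz plants and arbitrary norms, we also enlarge the known threshold, with a leading constant that is optimal in the Euclidean plane as the contraction rate tends to zero.

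## I. Introduction

This paper asks how slowly a CT plant may be sampled when its input is produced by a truncated fixed-point iteration. We use the framework of Chen, Bullo, and Dall'Anese [1]. Every $T$ time units, the controller applies $n$ steps of a map $\mathsf G(x,\cdot)$ with contraction factor $q$ and fixed point $z^*(x)$. The *reduced model* (RM) is the plant under the ideal feedback $z^*(x)$.

The main theorem of [1] gives global exponential stability (GES) for $T<T_0(n)$, provided that the RM contracts at a rate $\zeta>0$. For small $\zeta$,
$$
T_0(n)\approx \frac{1-q^n}{\gamma}\cdot\frac{\zeta}{L+\gamma},
$$
where $L$ is the Lipschitz constant of the plant in its state and $\gamma$ is the interconnection gain. We have three goals: *(i)* to eliminate the factor $\zeta/(L+\gamma)$ for polyhedral norms; *(ii)* to show that the factor replacing it has the right order for the $\ell_\infty$ norm; and *(iii)* to improve $T_0(n)$ for arbitrary norms.

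*Motivations.* In suboptimal model predictive control (MPC), the threshold on $T$ dictates how fast the solver must run. A threshold proportional to $\zeta/(L+\gamma)$ charges the controller for every fast mode of the plant, even a well-damped one, and for every slow mode of the closed loop. Network models often have both. They are also often analyzed in weighted $\ell_1$ or $\ell_\infty$ norms [2], [3], which are polyhedral.

*Connections to the literature.* Local stability of coupled plant and optimizer dynamics was established in [4] for fast sampling and in [5] for sufficiently many iterations. Recent work treats reduced-order prediction models [6] and a stochastic version of [1] in [7]. An explicit threshold for DT–DT interconnections in inner-product norms is given in [8]. It also degrades with the ratio between the contraction margin and the Lipschitz constant of the reduced dynamics. For the CT–CT setting, see [9].

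Polyhedral norms are known to restrict oscillations. Bounded trajectories of analytic vector fields that are nonexpansive in such a norm converge to equilibria [10], [11]. In the linear case, Dmitriev and Dynkin [12] confined the eigenvalues of a Markov generator to a sector that depends only on the dimension, with cyclic generators being extremal. Our key estimate can be viewed as a nonlinear counterpart of their result, and our $\ell_\infty$ example adapts the cyclic generator. The proof borrows the level-set method behind Riesz's rising sun lemma [13] and Datko's summability argument [14].

*Contributions.* We prove three results.

*(a)* Suppose that the DT map is contractive, the interconnection is Lipschitz, and the RM is contractive in a polyhedral norm with $m$ pairs of facets. Then the factor $\zeta/(L+\gamma)$ can be replaced by $1/(4(m+1))$, and $L$ may be infinite (Theorem 3.2). The main tool is a dissipation inequality for perturbed trajectories of the RM (Proposition 3.1).

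*(b)* Under the hypotheses of [1], in any norm, we obtain a threshold that is strictly larger than $T_0(n)$ whenever the latter is finite (Theorem 3.4).

*(c)* Linear examples show that (a) is tight within a factor of 24 for the $\ell_\infty$ norm in every dimension at least two. They also show that (b) is asymptotically exact in the Euclidean plane as $\zeta\to0$ (Proposition 3.5). In particular, (a) cannot hold for all norms.

Section II fixes notation, and Section III states the results. Section IV applies them to MPC. Section V contains the proofs, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation and definitions

The spaces $\mathbb R^{n_x}$ and $\mathbb R^{n_z}$ each carry a fixed norm, and both norms are written $\|\cdot\|$. Lipschitz and one-sided Lipschitz constants are denoted by $\mathsf{Lip}$ and $\mathsf{osLip}$, as in [1], [2]. For $a\in\mathbb C$, set $h(t,a):=\int_0^t e^{as}\,ds$.

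**Definition 1 (Polyhedral norm).** A norm on $\mathbb R^{n_x}$ is *$m$-polyhedral* if
$$
\|x\|=\max_{p\in\mathcal P}p^\top x,\qquad \mathcal P=\{\pm p_1,\dots,\pm p_m\},
$$
for some vectors $p_1,\dots,p_m$. $\square$

For an invertible matrix $P$, the norm $\|Px\|_\infty$ has $m=n_x$, and the norm $\|Px\|_1$ has $m=2^{n_x-1}$.

### B. Contractivity of dynamical systems

A vector field $\mathsf F$ is *contractive with rate $\zeta>0$* if $\mathsf{osLip}(\mathsf F)\le-\zeta$. We use the following estimate; see [2, Cor. 3.17] and [1, Lemma 5.4]. Suppose that $\mathsf{osLip}(\mathsf F)\le a$ on a convex set. If two locally Lipschitz curves in that set satisfy $\dot x=\mathsf F(x)+u$ and $\dot{\bar x}=\mathsf F(\bar x)+\bar u$ almost everywhere (a.e.), then
$$
\|x(t)-\bar x(t)\|\le e^{at}\|x(0)-\bar x(0)\|+\int_0^t e^{a(t-s)}\|u(s)-\bar u(s)\|\,ds. \tag{1}
$$

## III. Interconnection of a Continuous-time System and a Discrete-time System

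### A. Model setup and assumptions

Following [1], consider
$$
\dot x(t)=f(x(t),z(t)),\qquad z_k=\mathsf G^n(x_k,z_{k-1}),\qquad z(t)=z_k\ \text{ on }[kT,(k+1)T). \tag{2}
$$
Here $x_k:=x(kT)$, the initial state is $(x_0,z_0)$, and $\mathsf G^n(x,\cdot)$ is the $n$-th iterate of $\mathsf G(x,\cdot)$. The states belong to convex sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Z\subseteq\mathbb R^{n_z}$, with $\mathcal Z$ closed and $\mathcal X\times\mathcal Z$ forward invariant. The maps $f$ and $\mathsf G:\mathcal X\times\mathcal Z\to\mathcal Z$ are continuous, with $f(0,0)=0$ and $\mathsf G(0,0)=0$.

Write $y=(x,z)$ and $\|y\|=\|x\|+\|z\|$. System (2) is GES if there are $r,\alpha>0$ such that every solution satisfies $\|y(t)\|\le re^{-\alpha t}\|y(0)\|$.

**Assumption 1 (Lipschitz interconnection).** $\mathsf{Lip}_z(f)\le b$ and $\mathsf{Lip}_x(\mathsf G)\le c$ for some $b,c>0$. $\square$

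**Assumption 2 (Contractive DT dynamics).** $\mathsf{Lip}_z(\mathsf G)\le q$ for some $q\in(0,1)$. $\square$

Let $z^*(x)$ be the fixed point of $\mathsf G(x,\cdot)$, and define
$$
K:=\frac{c}{1-q},\qquad \gamma:=bK,\qquad \lambda:=q^n .
$$

### B. The reduced model

The RM is $\dot x=\mathsf F(x)$, where $\mathsf F(x):=f(x,z^*(x))$.

**Assumption 3 (Contractive RM).** The set $\mathcal X$ is forward invariant for the RM, and $\mathsf{osLip}(\mathsf F)\le-\zeta$ for some $\zeta>0$. $\square$

The result that we improve, [1, Theorem 3.6], requires in addition that $L:=\mathsf{Lip}_x(f)$ be finite. Given $\xi\ge\mathsf{osLip}_x(f)$, it guarantees GES for $T<T_0(n)$, where
$$
h(T_0(n),\xi)=\frac{1-\lambda}{\gamma\,\big(\lambda+(L+\gamma)/\zeta\big)} . \tag{3}
$$
We read $T_0(n)=\infty$ if (3) has no solution.

Each solution of (2) is a perturbed trajectory of the RM, since
$$
\|\dot x(t)-\mathsf F(x(t))\|\le E(t):=b\,\|z(t)-z^*(x(t))\|\quad\text{a.e.} \tag{4}
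$$
The error $E$ is driven by the recent motion of the plant. In [1], the speed of the plant is bounded through $(L+\gamma)\|x\|$, and $\|x\|$ is bounded through $E/\zeta$. This produces the ratio in (3). We instead estimate the speed directly from $E$.

### C. Supporting result: a dissipation inequality for polyhedral norms

Let $x:[0,\infty)\to\mathcal X$ be locally Lipschitz, and let $E\ge0$ be measurable and locally bounded. For $0\le s\le t$, define
$$
D(s,t):=\|x(t)-x(s)\|+\int_s^tE,\qquad R(t):=\|x(t)\|+\|x(0)\|+\int_0^tE .
$$
For $t>0$, the *maximal speed* is
$$
M(t):=\max\Big\{\frac{R(t)}{t},\ \sup_{0\le s<t}\frac{D(s,t)}{t-s}\Big\}.
$$
For each speed level $v\ge0$, let
$$
W_v(t):=\max\Big\{R(t)-vt,\ \max_{0\le s\le t}\big[D(s,t)-v(t-s)\big]\Big\}.
$$
Then $W_v\ge0$, and $W_v(t)>0$ exactly when $v<M(t)$. Our storage functional is
$$
V(t):=\int_0^\infty W_v(t)\,dv,\qquad\text{which satisfies}\qquad 0\le V(t)\le M(t)\,W_0(t). \tag{5}
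$$

**Proposition 3.1 (Dissipation inequality).** Let Assumptions 1–3 hold with an $m$-polyhedral norm on $\mathbb R^{n_x}$. Suppose that $\|\dot x-\mathsf F(x)\|\le E$ a.e. Then $V$ is locally Lipschitz on $(0,\infty)$, and
$$
\dot V\le 2EM-\frac{M^2}{2(m+1)}\quad\text{a.e.} \tag{6}
$$
$\square$

Neither $\zeta$ nor $L$ appears in (6). The negative term arises because, at each time, the numbers $p^\top\mathsf F(x(t))$ with $p\in\mathcal P$ take at most $m$ positive values. Most levels $v$ therefore lie well inside a gap between these values.

### D. Main results

*1) Polyhedral norms.* Our main result is the following.

**Theorem 3.2 (Threshold independent of $\zeta$ and $L$).** Let Assumptions 1–3 hold, with an $m$-polyhedral norm on $\mathbb R^{n_x}$ and any norm on $\mathbb R^{n_z}$. Then, for every $n\ge1$, system (2) is GES whenever
$$
0<T<T_{\rm poly}(n):=\frac{1-q^n}{4(m+1)\gamma}=\frac{(1-q)(1-q^n)}{4(m+1)\,b\,c}. \tag{7}
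$$
$\square$

**Remark 1 (Comparison with [1]).** If $L<\infty$ and $\xi\ge0$, then $T_0(n)\le h(T_0(n),\xi)$, and (3) gives
$$
\frac{T_{\rm poly}(n)}{T_0(n)}>\frac{L+\gamma}{4(m+1)\,\zeta}.
$$
The improvement is thus unbounded in every fixed polyhedral norm. Only the threshold is independent of $\zeta$; the constants $r$ and $\alpha$ in the GES bound may depend on it. $\square$

**Example 3.3 (Stiff coupling).** Let $\varphi$ be locally Lipschitz and nondecreasing, with $\varphi(0)=0$. Using superscripts for coordinates, consider
$$
\dot x^1=x^1+\varphi(x^2-x^1)+z^1,\qquad \dot x^2=x^2+\varphi(x^1-x^2)+z^2,
$$
with $\mathsf G(x,z)=qz-2(1-q)x$. The plant is unstable, and $z^*(x)=-2x$. In the $\ell_\infty$ norm, $m=2$, $\gamma=2$, and $\zeta=1$. Hence $T_{\rm poly}(1)=(1-q)/24$ for every such $\varphi$.

For $q=0.9$ and $\varphi(s)=1000s$, this gives $T_{\rm poly}(1)\approx4.2\cdot10^{-3}$, while $T_0(1)\approx2.5\cdot10^{-5}$. For $\varphi(s)=s^3$, the global result of [1] does not apply. $\square$

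*2) Arbitrary norms.* Define
$$
\bar h(T):=\frac{\int_0^Te^{\zeta s}h(s,\xi)\,ds}{\int_0^Te^{\zeta s}\,ds},\qquad \Psi(T):=\bar h(T)+\frac{\lambda}{1-\lambda}\,h(T,\xi).
$$
The function $\Psi$ is continuous and increasing, with $\Psi(0^+)=0$.

**Theorem 3.4 (A larger threshold in every norm).** Let Assumptions 1–3 hold in arbitrary norms, with $L=\mathsf{Lip}_x(f)<\infty$ and $\xi\ge\mathsf{osLip}_x(f)$. Then (2) is GES whenever
$$
0<T<T_{\rm gen}(n):=\sup\{T'>0:\ \gamma(L+\gamma)\Psi(T')<\zeta\}.
$$
Moreover, $T_{\rm gen}(n)\ge T_0(n)$, with strict inequality if $T_0(n)<\infty$. As $\zeta\to0$ with the other constants fixed,
$$
T_{\rm gen}(n)=(1+o(1))\,T_*,\qquad T_*:=\frac{2(1-\lambda)}{1+\lambda}\cdot\frac{\zeta}{\gamma(L+\gamma)} . \tag{8}
$$
$\square$

### E. Special case: LTI systems and tightness

Linear time-invariant (LTI) systems already limit how far the two theorems can be improved.

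**Proposition 3.5 (Tightness).** Fix $b,c>0$, $q\in(0,1)$, and $n\ge1$.

*(i)* Let $n_x=n_z\ge2$, with $\ell_\infty$ norms. There is an LTI system satisfying Assumptions 1–3, for some $\zeta>0$, that is unstable at $T=4(1-q^n)/(n_x\gamma)$.

*(ii)* Let $n_x=n_z=2$, with Euclidean norms, and fix $L\ge0$ and $\epsilon>0$. For every sufficiently small $\zeta>0$, there is an LTI system satisfying Assumptions 1–3, with $\mathsf{Lip}_x(f)=L$ and $\mathsf{osLip}_x(f)=0$, that is unstable at $T=(1+\epsilon)T_*$. $\square$

Thus, for the $\ell_\infty$ norm with $n_x\ge2$, the best threshold that does not involve $\zeta$, $L$, or $\xi$ lies between
$$
\frac{1-q^n}{4(n_x+1)\gamma}\qquad\text{and}\qquad\frac{4(1-q^n)}{n_x\gamma}.
$$
The ratio of these bounds is at most 24. For the Euclidean plane, no positive threshold of this kind exists.

## IV. Application to Model Predictive Control

Consider the plant $\dot x=Ax+B\Pi_1z$ on $\mathbb R^{n_x}$, where $z$ stacks the predicted inputs and $\Pi_1$ selects the first one. After the predicted states are eliminated, the MPC law is
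$$
z^*(x)=\arg\min_{z\in\mathcal Z}J(z,x).
$$
The closed convex set $\mathcal Z$ may encode input constraints. Assume that $z^*(0)=0$, that $J(\cdot,x)$ is $\mu$-strongly convex and $\ell$-smooth with $0<\mu<\ell$, and that
$$
\|\nabla_zJ(z,x)-\nabla_zJ(z,\bar x)\|_2\le\ell_x\|x-\bar x\|,\qquad \|B\Pi_1z\|\le b\|z\|_2 .
$$
The projected gradient map $\mathsf G(x,z)=\operatorname{proj}_{\mathcal Z}\big(z-\ell^{-1}\nabla_zJ(z,x)\big)$ satisfies Assumptions 1 and 2 with $q=1-\mu/\ell$ and $c=\ell_x/\ell$. Theorem 3.2 allows the Euclidean norm on $z$, so substitution in (7) gives the following.

**Corollary 4.1 (Single-iteration MPC).** Suppose also that $\dot x=Ax+B\Pi_1z^*(x)$ is contractive, at any rate, in the norm $\|\cdot\|$, and that this norm is $m$-polyhedral. Then one projected gradient step per sample yields GES whenever
$$
0<T<\frac{\mu^2}{4(m+1)\,\ell\,\ell_x\,b}.
$$
$\square$

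The first experiment in [1] meets the contractivity hypothesis with $m=2$. Its ideal closed-loop matrix has eigenvalues close to $-0.773\pm0.494\,\mathrm i$. In real Jordan coordinates, its $\ell_\infty$ logarithmic norm is therefore about $-0.28$.

## V. Proofs

### A. Useful lemmas

**Lemma 5.1 (Basic bounds).** Under Assumptions 1–3, the map $z^*$ is $K$-Lipschitz, and
$$
\|\mathsf G^n(\bar x,z)-z^*(x)\|\le\lambda\|z-z^*(x)\|+(1-\lambda)K\|\bar x-x\|. \tag{9}
$$
Every solution of (2) satisfies, with $E$ as in (4),
$$
\|x(t)\|\le e^{-\zeta(t-s)}\|x(s)\|+\int_s^te^{-\zeta(t-r)}E(r)\,dr,\qquad 0\le s\le t, \tag{10}
$$
$$
\|x(t)\|\le e^{\gamma T}\big(\|x_k\|+bT\|z_k\|\big),\qquad t\in[kT,(k+1)T]. \tag{11}
$$

*Proof.* Since $z^*(x)=\mathsf G(x,z^*(x))$, we have
$$
\|\mathsf G(\bar x,z)-z^*(x)\|\le q\|z-z^*(x)\|+c\|\bar x-x\|.
$$
Iterating gives (9), and the choice $z=z^*(\bar x)$ gives the Lipschitz bound; compare [1, Lemmas 5.1 and 5.2]. In particular, $\mathsf F$ is continuous. Also, $z^*(0)=0$ and $\mathsf F(0)=0$.

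Applying (1) with $\bar x\equiv0$ gives (10). Finally, $E\le b\|z_k\|+\gamma\|x\|$ on $[kT,(k+1)T)$, so (11) follows from (10) and Grönwall's inequality. ∎

**Lemma 5.2 (Facet inequality).** Let Assumptions 1–3 hold with an $m$-polyhedral norm. If $x,\bar x\in\mathcal X$ and $p\in\mathcal P$ satisfy $p^\top(x-\bar x)=\|x-\bar x\|$, then $p^\top\mathsf F(x)\le p^\top\mathsf F(\bar x)$.

*Proof.* Let $\phi_t$ be the flow of the RM. By (1),
$$
p^\top\big(\phi_t(x)-\phi_t(\bar x)\big)\le\|\phi_t(x)-\phi_t(\bar x)\|\le\|x-\bar x\|=p^\top(x-\bar x).
$$
Equality holds at $t=0$, so the right derivative of the left-hand side is nonpositive there. ∎

**Lemma 5.3 (Unstable modes).** Let $n_z=n_x$, $f(x,z)=Ax+Bz/K$, and $\mathsf G(x,z)=qz+cx$. Suppose that $Aw=\alpha w$ and $Bw=\beta w$ for some complex vector $w\ne0$. If some $\rho\in\mathbb C$ with $|\rho|>1$ satisfies
$$
\rho-e^{\alpha T}=h(T,\alpha)\,\beta\,\frac{(1-\lambda)\rho}{\rho-\lambda}, \tag{12}
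$$
then (2) has an unbounded solution.

*Proof.* The samples obey
$$
x_{k+1}=e^{AT}x_k+\frac1K\int_0^Te^{As}ds\,Bz_k,\qquad z_{k+1}=\lambda z_k+(1-\lambda)Kx_{k+1}.
$$
By (12), the sequences $x_k=\rho^kw$ and $z_k=\frac{K(1-\lambda)\rho}{\rho-\lambda}\,x_k$ solve this real linear recursion. Their real part or their imaginary part is an unbounded real solution. ∎

For the systems in Lemma 5.3, $z^*(x)=Kx$ and the RM is $\dot x=(A+B)x$. With the same norm on both spaces, Assumptions 1 and 2 hold whenever $\|B\|\le\gamma$.

### B. Proof of Proposition 3.1

Let $U(t):=\int_0^tE$. On a bounded time interval, the functions $W_v$ are Lipschitz, uniformly for bounded $v$. To see this, replace $s$ by $\min\{s,t\}$, so that the inner maximum runs over a fixed set of uniformly Lipschitz functions of $t$.

The function $M$ is locally bounded on $(0,\infty)$. It is measurable because $\{M>v\}=\{W_v>0\}$. Since $W_v(t)=0$ for $v\ge M(t)$, it follows that $V$ is locally Lipschitz on $(0,\infty)$.

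Fix $v>0$. Consider a time $t>0$ at which $W_v$, $x$, and $U$ are differentiable, with $\dot U=E$ and $\|\dot x-\mathsf F(x)\|\le E$. Almost every $t$ has these properties. If $W_v(t)=0$, then $t$ minimizes $W_v$, and so $\dot W_v(t)=0$.

*Step 1: the active facet.* Suppose that $W_v(t)>0$. We claim that some $p\in\mathcal P$ satisfies
$$
\dot W_v(t)=p^\top\dot x(t)+E(t)-v\qquad\text{and}\qquad p^\top\mathsf F(x(t))\le v. \tag{13}
$$

Assume first that $W_v(t)=R(t)-vt$. Choose $p$ with $p^\top x(t)=\|x(t)\|$. The function
$$
t'\mapsto p^\top x(t')+\|x(0)\|+U(t')-vt'
$$
lies below $W_v$ and touches it at $t$. The two derivatives at $t$ therefore agree, which is the first part of (13). Lemma 5.2 with $\bar x=0$ gives $p^\top\mathsf F(x(t))\le0\le v$.

Assume next that $W_v(t)>R(t)-vt$. Then $W_v(t)=D(s,t)-v(t-s)$ for some $s\in[0,t]$. We have $s\ne t$ because $W_v(t)>0$, and $s\neq0$ because $D(0,t)\le R(t)$. Choose $p$ with $p^\top(x(t)-x(s))=\|x(t)-x(s)\|$, and set
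$$
\omega(s',t'):=p^\top\big(x(t')-x(s')\big)+U(t')-U(s')-v(t'-s').
$$
Then $\omega(s',t')\le W_v(t')$ for all $0\le s'\le t'$, with equality at $(s,t)$.

Varying $t'$ around $t$ gives the first part of (13). For $0<\eta<s$, the inequality $\omega(s-\eta,t)\le\omega(s,t)$ reads
$$
\int_{s-\eta}^s\big(p^\top\dot x+E\big)\le v\eta .
$$
The integrand is at least $p^\top\mathsf F(x)$ a.e. Dividing by $\eta$ and letting $\eta\to0$, we get $p^\top\mathsf F(x(s))\le v$ by continuity. Lemma 5.2 now yields
$$
p^\top\mathsf F(x(t))\le p^\top\mathsf F(x(s))\le v,
$$
which completes the proof of (13).

*Step 2: dissipation at one level.* Let
$$
\mathcal S(t):=\{0\}\cup\big\{|p_i^\top\mathsf F(x(t))|:\ 1\le i\le m\big\},\qquad g(v,t):=v-\max\{\sigma\in\mathcal S(t):\ \sigma\le v\}.
$$
The number $p^\top\mathsf F(x(t))$ in (13) is at most $v$, and it is either negative or an element of $\mathcal S(t)$. In both cases, $v-p^\top\mathsf F(x(t))\ge g(v,t)$. Also, $p^\top\dot x\le p^\top\mathsf F(x)+E$. Hence, for every $v>0$,
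$$
\dot W_v(t)\le\big(2E(t)-g(v,t)\big)\,\mathbf 1_{\{v<M(t)\}}\quad\text{for a.e. }t. \tag{14}
$$

*Step 3: integration over the levels.* The points of $\mathcal S(t)$ cut $[0,M(t)]$ into at most $m+1$ intervals, of lengths $l_j$. On each interval, $g(\cdot,t)$ starts at zero and has slope one. By the Cauchy–Schwarz inequality,
$$
\int_0^{M(t)}g(v,t)\,dv=\frac12\sum_jl_j^2\ge\frac{M(t)^2}{2(m+1)} .
$$
Integrate (14) over $t\in[t_1,t_2]\subset(0,\infty)$, and then over $v$. The right-hand side of (14) is measurable and bounded there, with bounded support, so Fubini's theorem gives
$$
V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\Big(2EM-\frac{M^2}{2(m+1)}\Big)dt .
$$
This proves (6). ∎

### C. Proof of Theorem 3.2

Set
$$
\tau:=\frac{T}{1-\lambda},\qquad a:=\frac1{2(m+1)}-2\gamma\tau .
$$
Condition (7) is equivalent to $a>0$. Take a solution of (2), and define $M$, $W_v$, and $V$ using the error $E$ in (4). Let $N:=\|y(0)\|$. If $N=0$, the solution is zero by (9) and (11), so assume $N>0$. Below, the constants $C,C_0,C_1$ do not depend on the solution, and $C$ may change from line to line.

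*Step 1: the error is controlled by the maximal speed.* Let $t>0$ and $k:=\lfloor t/T\rfloor$. Apply (9) $k$ times with $x=x(t)$, and then use
$$
\|z_0-z^*(x(t))\|\le\|z_0-z^*(x_0)\|+K\|x(t)-x_0\|.
$$
This gives
$$
E(t)\le\lambda^kE(0)+\gamma\Big(\lambda^k\|x(t)-x_0\|+(1-\lambda)\sum_{j=0}^{k-1}\lambda^j\|x(t)-x_{k-j}\|\Big).
$$
By the definition of $M$, we have $\|x(t)-x_{k-j}\|\le(j+1)T\,M(t)$ for $0\le j\le k$. Moreover,
$$
(k+1)\lambda^k+(1-\lambda)\sum_{j=0}^{k-1}(j+1)\lambda^j=\sum_{j=0}^k\lambda^j\le\frac1{1-\lambda}.
$$
Therefore
$$
E(t)\le\lambda^kE(0)+\gamma\tau M(t). \tag{15}
$$
Substituting in (6) and using Young's inequality, we obtain
$$
\dot V\le-aM^2+2\lambda^kE(0)M\le-\frac a2M^2+\frac2a\lambda^{2k}E(0)^2\quad\text{a.e.} \tag{16}
$$

*Step 2: a bound on $V$ in the first interval.* By (11), there is $C_0>0$ such that $E\le C_0N$ and $W_0\le C_0N$ on $[0,T)$. Put $Q:=C_0^2N^2$. By (5), $M^2\ge V^2/Q$ on $(0,T)$. Hence (16) gives
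$$
\dot V\le-\frac{aV^2}{2Q}+\frac{2Q}{a}\quad\text{a.e. on }(0,T).
$$

Let $C_1:=\max\{3/a,\ 8/(aT)\}$, and suppose that $V>C_1Q$ throughout $(0,T)$. Then $\dot V\le-aV^2/(4Q)$, that is, $\frac{d}{dt}(1/V)\ge a/(4Q)$. Integrating over $[\eta,T/2]$ and letting $\eta\to0$ yields $V(T/2)\le8Q/(aT)\le C_1Q$, a contradiction. So $V(t_0)\le C_1Q$ for some $t_0\in(0,T)$.

*Step 3: square summability.* Integrating (16) from $t_0$ and using $V\ge0$ gives $\int_{t_0}^\infty M^2\le CN^2$. By (15) and the bound on $E$ over $[0,T)$,
$$
\int_0^\infty E^2\le CN^2 .
$$

Young's convolution inequality applied to (10) now gives $\int_0^\infty\|x\|^2\le CN^2$. Since $\|z\|\le E/b+K\|x\|$, we also have
$$
T\sum_{k\ge0}\|z_k\|^2=\int_0^\infty\|z\|^2\le CN^2.
$$
For the plant samples, (10) implies
$$
\|x_{k+1}\|\le e^{-\zeta T}\|x_k\|+\Big(T\int_{kT}^{(k+1)T}E^2\Big)^{1/2}.
$$
The discrete convolution inequality gives $\sum_k\|x_k\|^2\le CN^2$. Altogether, there is $C_2>1$ such that every solution satisfies
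$$
\sum_{k\ge0}\|y(kT)\|^2\le C_2\|y(0)\|^2. \tag{17}
$$

*Step 4: exponential decay.* We conclude as in [14]. Let $\Sigma_k:=\sum_{j\ge k}\|y(jT)\|^2$. A solution shifted by $kT$ is again a solution, so (17) gives
$$
\Sigma_k\le C_2\|y(kT)\|^2=C_2(\Sigma_k-\Sigma_{k+1}).
$$
Hence $\Sigma_{k+1}\le(1-1/C_2)\Sigma_k$, and
$$
\|y(kT)\|^2\le C_2(1-1/C_2)^k\|y(0)\|^2 .
$$
The bound (11) extends this decay to all $t\ge0$. ∎

### D. Proof of Theorem 3.4

We refine the comparison argument of [1] in two ways. We keep $\|z_k\|$ as a third comparison variable, and we integrate the intersample error instead of maximizing it. Let $\Lambda:=L+\gamma$, and define
$$
r_k:=\|x_k\|,\qquad w_k:=\|z_k\|/K,\qquad E_k:=E(kT),\qquad \sigma_k:=Lr_k+\gamma w_k .
$$
Then $\|f(x_k,z_k)\|\le\sigma_k$. Apply (1) to the field $f(\cdot,z_k)$, comparing the solution with the constant curve $x_k$. This gives $\|x(kT+s)-x_k\|\le h(s,\xi)\sigma_k$ for $s\in[0,T]$. Consequently, $E(kT+s)\le E_k+\gamma h(s,\xi)\sigma_k$ for $s\in[0,T)$.

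Use (10), then (9) with $x=0$, and then (9) with $x=\bar x=x_{k+1}$. We obtain
$$
\begin{aligned}
r_{k+1}&\le e^{-\zeta T}r_k+\frac{1-e^{-\zeta T}}{\zeta}\big(E_k+\gamma\bar h(T)\sigma_k\big),\\
w_{k+1}&\le\lambda w_k+(1-\lambda)r_{k+1},\\
E_{k+1}&\le\lambda\big(E_k+\gamma h(T,\xi)\sigma_k\big).
\end{aligned}
$$
After the first line is inserted in the second, these inequalities take the form $(r_{k+1},w_{k+1},E_{k+1})^\top\le\mathcal A\,(r_k,w_k,E_k)^\top$ with a nonnegative matrix $\mathcal A$.

If $T<T_{\rm gen}(n)$, then $\gamma\Lambda\Psi(T)<\zeta$. We can therefore choose $\bar E$ with
$$
\frac{\lambda}{1-\lambda}\gamma\Lambda h(T,\xi)<\bar E<\zeta-\gamma\Lambda\bar h(T).
$$
By the upper bound on $\bar E$, the first entry of $\mathcal A(1,1,\bar E)^\top$ is less than one, and hence so is the second. By the lower bound, the third entry is less than $\bar E$. Thus $\mathcal A$ is a contraction in a weighted $\ell_\infty$ norm. Together with (11), this proves GES.

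For the comparison with [1], note that $\bar h(T)<h(T,\xi)$, and so $\Psi(T)<h(T,\xi)/(1-\lambda)$. By (3), every finite $T\le T_0(n)$ then satisfies $\gamma\Lambda\Psi(T)<\zeta$. The continuity of $\Psi$ gives the stated inequality between the thresholds.

Finally,
$$
\Psi(T)=\frac{1+\lambda}{2(1-\lambda)}\,T+O(T^2)
$$
uniformly in $\zeta\in(0,1]$, which gives (8). ∎

### E. Proof of Proposition 3.5

Both examples have the form in Lemma 5.3.

*(i)* Let $d:=n_x$, $\vartheta:=\pi/(2d)$, and $T:=4(1-\lambda)/(d\gamma)$. The signed shift
$$
S(x^1,\dots,x^d):=(x^2,\dots,x^d,-x^1)
$$
is an $\ell_\infty$ isometry. It has the eigenvector $w=(e^{2\mathrm i\vartheta j})_{j=0}^{d-1}$, with eigenvalue $e^{2\mathrm i\vartheta}$. For $\delta>0$, set
$$
B:=\frac\gamma2\big(S^{\lfloor d/2\rfloor}+S^{\lceil d/2\rceil}\big),\qquad A:=\delta(S-I)-\delta^2I-B .
$$
Then $\|B\|\le\gamma$, and the RM is contractive with rate $\delta^2$.

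On $w$, we have $\beta=\mathrm i\gamma'$, where $\gamma'=\gamma$ for even $d$ and $\gamma'=\gamma\cos\vartheta$ for odd $d$. Note that $0<\gamma'T/2\le1$, so $h(T,\alpha)\ne0$ for small $\delta$. Using $e^{\alpha T}=1+\alpha h(T,\alpha)$, we rewrite (12) as
$$
(\rho-1)\Big(\frac1{h(T,\alpha)}+\frac{\beta\lambda}{\rho-\lambda}\Big)=\alpha+\beta=\delta(e^{2\mathrm i\vartheta}-1)-\delta^2 .
$$
At $\delta=0$ and $\rho=1$, the second factor on the left equals
$$
\chi:=\frac{\gamma'}2\Big(\cot\frac{\gamma'T}2+\mathrm i\,\frac{1+\lambda}{1-\lambda}\Big)\neq0 .
$$
By the implicit function theorem, there is a root $\rho=1+\delta(e^{2\mathrm i\vartheta}-1)/\chi+O(\delta^2)$. It satisfies $|\rho|>1$ for small $\delta>0$ if $\operatorname{Re}\big((e^{2\mathrm i\vartheta}-1)\bar\chi\big)>0$, that is, if
$$
\frac{1+\lambda}{1-\lambda}\tan\frac{\gamma'T}2>\tan\vartheta. \tag{18}
$$

The left-hand side of (18) exceeds $2\gamma'/(d\gamma)$. It thus suffices to check that $d\tan\vartheta\le2$ for even $d$, and that $d\tan\vartheta/\cos\vartheta\le2$ for odd $d\ge3$. Both expressions decrease with $d$, and they equal $2$ at $d=2$ and $d=3$, respectively. Lemma 5.3 gives instability.

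*(ii)* Let $\zeta<\gamma$. Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ and $B$ be multiplication by
$$
\alpha=\mathrm iL\qquad\text{and}\qquad\beta=-\zeta+\mathrm i\sqrt{\gamma^2-\zeta^2}.
$$
Then $\mathsf{Lip}_x(f)=L$, $\mathsf{osLip}_x(f)=0$, and $\|B\|=\gamma$, and the RM is contractive with rate $\zeta$. As real matrices, $A$ and $B$ share a complex eigenvector with eigenvalues $\alpha$ and $\beta$.

With $\rho=e^{sT}$, equation (12) becomes
$$
\frac{e^{sT}-e^{\mathrm iLT}}{h(T,\mathrm iL)}=\frac{(1-\lambda)\beta}{1-\lambda e^{-sT}} .
$$
Both sides extend analytically to a neighborhood of $(s,T,\zeta)=(\mathrm i(L+\gamma),0,0)$. Expanding in $T$ gives
$$
(s-\mathrm iL)\Big(1+\frac{sT}2\Big)=\beta\Big(1-\frac{\lambda sT}{1-\lambda}\Big)+O(T^2).
$$
The implicit function theorem yields a root
$$
s=\mathrm iL+\beta-\beta(\mathrm iL+\beta)\frac{1+\lambda}{2(1-\lambda)}T+O(T^2).
$$
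Since $\beta(\mathrm iL+\beta)=-\gamma(L+\gamma)+O(\zeta)$, the choice $T=(1+\epsilon)T_*$ gives $\operatorname{Re}s=\epsilon\zeta+O(\zeta^2)$. This is positive for small $\zeta$, and Lemma 5.3 applies. ∎

## VI. Conclusions

We studied the CT–DT interconnection of [1] with a contractive DT map and Lipschitz coupling. When the RM contracts in an $m$-polyhedral norm, GES holds for $T<(1-q^n)/(4(m+1)\gamma)$, regardless of the contraction rate and of the stiffness of the plant. For the $\ell_\infty$ norm in dimension at least two, this is the best such threshold up to a factor of 24. For Lipschitz plants in arbitrary norms, we enlarged the threshold of [1], and showed that the new leading constant for small $\zeta$ is exact in the Euclidean plane.

We leave two questions open. One is the exact constant in (7). The other is whether, for the $\ell_1$ norm, the factor $m+1=2^{n_x-1}+1$ can be replaced by a polynomial in $n_x$.
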